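# Graph filtering via random spanning forests, beyond the resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giving each node the value of a signal at its root in a Kirchhoff random forest yields an unbiased estimate of Tikhonov smoothing. We determine which other filters can be obtained in this way when the law of the forest is free. A continuous Laplacian filter is the root distribution of a random spanning forest on every undirected graph if and only if it is a mixture of time-averaged heat kernels. A random walk filter $\sum_k p_k\mathsf P^k$ has this property if and only if the law $p$ is nonincreasing. The forests come from a new exact sampler, which dismantles a uniform spanning tree using only random walks.

## 1. Introduction

Tikhonov denoising, heat diffusion and label propagation all replace a graph signal $\mathbf y\in\mathbb R^n$ by $\hat{\mathbf x}=\mathsf U\mathbf y$, with $\mathsf U$ a stochastic matrix. Pilavci, Amblard, Barthelmé and Tremblay [1] consider the Tikhonov filter $\mathsf K=q(q\mathsf I+\mathsf L)^{-1}$, where $\mathsf L$ is the Laplacian. Their first estimator samples a rooted spanning forest $\Phi$ and sets
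$$\tilde x(i)=y\,[r_\Phi(i)],\tag{1}$$
where $r_\Phi(i)$ is the root of node $i$. Each sample reads the signal at the roots only, and is constant on a connected patch around each root. The estimator is unbiased for $\mathsf U\mathbf y$, for all $\mathbf y$, exactly when
$$\forall i,j\qquad \mathbb P\left(r_\Phi(i)=j\right)=\mathsf U_{ij}.\tag{2}$$
Call $\mathsf U$ a *root matrix* if some random spanning forest, of any law, satisfies (2). We ask: **which filters are root matrices on every graph?**

Drawing a root for one node from its row of $\mathsf U$ is easy. The difficulty is to couple the $n$ draws so that every chosen root chooses itself and every patch is connected.

**State-of-the-art.** The matrix-forest theorem [2, 3] shows that $\mathsf K$ is a root matrix, and Wilson's algorithm [4] samples the corresponding Kirchhoff forest. The same holds for $(\mathsf Q+\mathsf L)^{-1}\mathsf Q$ with $\mathsf Q$ positive diagonal [1, 5], and thus for mixtures of these resolvents. All these constructions use a random walk that is killed without memory. Powers of $\mathsf K$ are reached in [6] by composing the root maps of independent forests, but the composite is in general not the root map of a forest. We know of no earlier forest construction for filters other than mixtures of resolvents.

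**Contribution.** The walk need not be memoryless. With $\mathsf P$ its transition matrix, we show that:

- for a probability law $p$, the filter $\sum_k p_k\mathsf P^k$ is a root matrix on every graph if and only if $p_0\ge p_1\ge\cdots$ (Proposition 2);
- for continuous $f$, the filter $f(\mathsf L)$ is a root matrix on every graph if and only if it is a mixture of the kernels $\frac1t\int_0^te^{-s\mathsf L}\,ds$ (Proposition 3);
- on a given graph, every stochastic $\mathsf U$ with $(\mathsf{LU})_{ij}\le0$ for $i\ne j$ is a root matrix (Proposition 4).

**Structure of the paper.** Section 2 collects notations and facts on spanning trees and stopped walks. Section 3 describes the sampler, derives the three results and bounds the sampling cost. Section 4 gives examples and counterexamples, and Section 5 concludes.

## 2. Background

**Notations and preliminary definitions.** Graphs $\mathcal G=(\mathcal V,\mathcal E,\mathsf W)$ are finite, undirected and connected, with $n\ge2$ nodes and nonnegative weights. We write $\mathsf W(i,A)=\sum_{j\in A}\mathsf W_{ij}$, $d_i=\mathsf W(i,\mathcal V)$, $\mathsf D=\mathrm{diag}(d_i)$, $\mathsf L=\mathsf D-\mathsf W$ and $\mathsf P=\mathsf D^{-1}\mathsf W$. Self-loops are allowed. They change $\mathsf P$ but not $\mathsf L$.

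A map $r:\mathcal V\to\mathcal V$ is the root map of a spanning forest if and only if every $i$ is joined to $r(i)$ by a walk along which $r$ is constant. Indeed, each nonempty set $r^{-1}(j)$ is then connected and contains $j$, and one takes in it a breadth-first tree rooted at $j$. As there are finitely many forests, the root matrices of $\mathcal G$ form a convex polytope. They are thus stable under mixtures and limits.

**Subtrees of a uniform spanning tree (UST).** The weight $w(\tau)$ of an unrooted tree $\tau$ is the product of its edge weights. Let $Z(A)$ be the total weight of the spanning trees of the subgraph induced by $A$. The UST $T$ has law $w(\cdot)/Z(\mathcal V)$. Fix a node $o$, root $T$ at $o$, and let $T_z$ be the subtree formed by $z$ and its descendants, so that $T_o=T$.

For a tree $\tau$ whose node set $C$ does not contain $o$, define
$$\mu(\tau)=w(\tau)\,Z(\mathcal V\setminus C)/Z(\mathcal V).$$
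Up to normalisation, this is the law of the floating component of a two-component spanning forest, studied in [7]. One has
$$\mathbb P(T_z=\tau)=\mu(\tau)\,\mathsf W(z,\mathcal V\setminus C)\qquad\text{if }z\in C,\tag{3}$$
$$\mathbb P(\tau\text{ is a component of }T_z-z)=\mu(\tau)\,\mathsf W(z,C)\qquad\text{if }z\notin C.\tag{4}$$
In both cases, the event says that $T$ consists of $\tau$, a spanning tree of $\mathcal V\setminus C$, and one edge at $z$ joining the two. Kirchhoff's formula for the effective resistance [8] reads
$$R(i,j)=\mu\{\tau: C\text{ contains exactly one of }i,j\}.\tag{5}$$

**Balanced stopped walks.** A *stopped walk* consists of starting weights $c_j\ge0$ and a stopping rule for the walk $X_0,X_1,\dots$ with transition matrix $\mathsf P$. After each step, the walk stops with a probability that may depend on its trajectory so far. Let $\zeta\ge1$ be the number of steps taken. A sequence of nodes $\eta=(z_0,\dots,z_k)$ receives the weight
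$$\pi(\eta)=c_{z_0}\,\mathbb P_{z_0}\big((X_0,\dots,X_k)=\eta,\ \zeta>k\big),$$
and we set $\pi(\emptyset)=\sum_jc_j$. The stopped walk is *balanced* if
$$\forall z\qquad\sum_{\eta\text{ ending at }z}\pi(\eta)=d_z.\tag{6}$$
In that case $\sum_jc_j\mathbb E_j[\zeta]=\sum_zd_z$ is finite, and
$$\forall z\qquad\sum_jc_j\,\mathbb P_j(X_\zeta=z)=c_z.\tag{7}$$
To see (7), count the visits to $z$ with starting weights $c$. At times $0,\dots,\zeta-1$ their mean number is $d_z$. At times $1,\dots,\zeta$ it is $\sum_id_i\mathsf P_{iz}=d_z$. The contributions of times $0$ and $\zeta$ are therefore equal.

## 3. Forests with prescribed root distributions

**The sampler.** Fix a balanced stopped walk. The sampler handles *tasks* $(\tau,\eta)$. Here $\tau$ is a tree, whose node set $C$ consists of nodes that have no root yet, and $\eta=(z_0,\dots,z_k)$ is a stack of nodes, with top $z=z_k$.

When $z\in C$, to *settle* $z$ means to record $\eta^z=\eta$ and $r(z)=z_0$, and to replace the task by the tasks $(\tau',\eta)$, one for each component $\tau'$ of $\tau-z$. This passage from a subtree to its child subtrees was suggested by Demange's hierarchical outcomes in cooperative games [9].

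To initialise, sample a UST $T$. Independently, sample a stack $\eta$ ending at $o$, with probability $\pi(\eta)/d_o$. Settle $o$ in $(T,\eta)$.

Then proceed in rounds until no task is left. In each round, every task undergoes an independent *trial*. Continue the stopped walk from $\eta$, that is, given $(X_0,\dots,X_k)=\eta$ and $\zeta>k$. Let $a=X_{k+1}$ be its next node and $b=X_\zeta$ its last node. Then:

- **i/** if $z\in C$ and $a\notin C$, settle $z$;
- **ii/** if $a\in C$ and $b\notin C$, push $a$ on the stack;
- **iii/** if $b\in C$ and $z\notin C$, pop $z$ from the stack.

The three cases are mutually exclusive. If none occurs, the trial is *idle* and the task is unchanged. If the stack is empty, start a new stopped walk at a node $a$ drawn proportionally to $c$, let $b$ be its last node, and apply rule ii/ only.

**Proposition 1.** *The sampler terminates almost surely. For every node $z$:*

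*(a) $\mathbb P(\eta^z=\eta)=\pi(\eta)/d_z$ for every $\eta$ ending at $z$;*

*(b) $r$ is constant along the walk $\eta^z$.*

*Consequently $r$ is the root map of a spanning forest, and*
$$\mathbb P(r(i)=j)=\frac1{d_i}\sum_{\eta\text{ from }j\text{ to }i}\pi(\eta).\tag{8}$$

*Proof.* The tasks form a multitype branching process. Its types are the pairs $(\tau,\eta)$ with $o\notin C$ and $\pi(\eta)>0$. Let $\nu_0$ be the row vector of the mean numbers of tasks of each type after initialisation. Let $\mathsf B$ be the mean offspring matrix of one trial, idle trials included. We first show that
$$\nu(\tau,\eta):=\mu(\tau)\pi(\eta)\qquad\text{satisfies}\qquad\nu=\nu_0+\nu\mathsf B.\tag{9}$$
Fix a type $(\tau,\eta)$ whose stack is nonempty, with top $z$. Write $\mathbb P_\eta$ for the law of a trial from $\eta$. There are four contributions to $(\nu_0+\nu\mathsf B)(\tau,\eta)$.

*Settlements.* These contribute only if $z\notin C$. The parent is then some $(\tau',\eta)$ such that $\tau'$ contains $z$ and $\tau$ is a component of $\tau'-z$. Let $C'$ be the node set of $\tau'$. If $z\ne o$, this parent contributes, by (3),
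$$\mu(\tau')\pi(\eta)\frac{\mathsf W(z,\mathcal V\setminus C')}{d_z}=\mathbb P(T_z=\tau')\frac{\pi(\eta)}{d_z}.$$
If $z=o$, the initialisation contributes the same right-hand side. Summing over $\tau'$ and using (4) gives $\mu(\tau)\pi(\eta)\mathsf W(z,C)/d_z$. The contribution is thus
$$\nu(\tau,\eta)\,\mathbb P_\eta(z\notin C,\ a\in C).$$

*Pushes.* These contribute only if $z\in C$. They come from $(\tau,\eta^-)$, where $\eta^-$ is $\eta$ without its top, and contribute $\mu(\tau)\pi(\eta^-)\mathbb P_{\eta^-}(a=z,\ b\notin C)$. On this event $b\ne z$, so the walk did not stop on that arrival at $z$. By the definition of $\pi$, the contribution is
$$\nu(\tau,\eta)\,\mathbb P_\eta(b\notin C,\ z\in C).$$

*Pops.* These come from the stacks $\eta i$ obtained by adding a node $i\notin C$ on top of $\eta$. They contribute $\mu(\tau)\sum_{i\notin C}\pi(\eta i)\mathbb P_{\eta i}(b\in C)$. In a trial from $\eta$ with $a\notin C$ and $b\in C$, the walk does not stop after its first step. The contribution is therefore
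$$\nu(\tau,\eta)\,\mathbb P_\eta(a\notin C,\ b\in C).$$

*Idle trials.* These contribute $\nu(\tau,\eta)\,[1-\mathbb P_\eta(\text{i/, ii/ or iii/ occurs})]$.

Now consider the closed triangle $z\to a\to b\to z$. The first three contributions count its arrows that enter $C$. The cases i/, ii/ and iii/ count its arrows that leave $C$. A closed triangle enters $C$ as many times as it leaves it, so the four contributions add up to $\nu(\tau,\eta)$.

For the empty stack, only pops and idle trials contribute. Their sum is
$$\nu(\tau,\emptyset)\big[\mathbb P_\emptyset(a\notin C,\ b\in C)+1-\mathbb P_\emptyset(a\in C,\ b\notin C)\big].$$
By (7), $a$ and $b$ have the same law, so the bracket equals 1. This proves (9).

Iterating (9) gives $\sum_{m\ge0}\nu_0\mathsf B^m\le\nu$. In other words,
$$\mathbb E\,[\text{number of trials on tasks of type }(\tau,\eta)]\le\mu(\tau)\pi(\eta).\tag{10}$$
There are finitely many trees, and $\pi$ has finite mass by (6). The number of trials is thus almost surely finite. The node sets of the pending tasks always partition the unsettled nodes, so every node is settled exactly once.

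Statement (a) holds at $o$ by construction. For $z\ne o$, (10) and (3) give
$$\mathbb P(\eta^z=\eta)\le\sum_{\tau:\,z\in C}\mu(\tau)\pi(\eta)\frac{\mathsf W(z,\mathcal V\setminus C)}{d_z}=\frac{\pi(\eta)}{d_z}.$$
Both sides sum to 1 over the stacks ending at $z$, so equality holds.

For (b), let $\eta^z=(z_0,\dots,z_k)$ and fix $l\le k$. Go back through the ancestors of the task that settled $z$, to the moment when this entry $z_l$ was placed on the stack, by a push or by the initialisation. At that moment the stack began with $(z_0,\dots,z_l)$ and the tree contained $z_l$. From there, follow the descendant tasks whose tree contains $z_l$. None of them can pop this entry, since rule iii/ only pops nodes outside $C$. The bottom of the stack is therefore still $z_0$ when $z_l$ is settled. Hence $r(z_l)=z_0=r(z)$. ∎

**Random walk filters.** Let $p=(p_k)_{k\ge0}$ be a probability law. Wilson's algorithm treats the case where $p$ is geometric.

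**Proposition 2.** *The matrix $\sum_kp_k\mathsf P^k$ is a root matrix on every graph if and only if $p$ is nonincreasing. In that case, consider random walks started from all the nodes, each run for a number of steps drawn from $p$ independently of its trajectory. These walks can be coupled so that any two of them that share a node have the same endpoint.*

*Proof.* Suppose $p$ is nonincreasing. Take $c_j=p_0d_j$, and let $\zeta$ be independent of the walk, with $\mathbb P(\zeta>k)=p_k/p_0$. By reversibility,
$$\pi(z_0,\dots,z_k)=p_k\,d_{z_0}\prod_{l<k}\mathsf P_{z_lz_{l+1}}=p_k\,d_{z_k}\prod_{l<k}\mathsf P_{z_{l+1}z_l}.\tag{11}$$
Hence (6) holds. By Proposition 1(a), $\eta^z$ read backwards is a random walk from $z$ whose length has law $p$. It ends at $r(z)$, which gives the root matrix. By Proposition 1(b), two such walks that share a node have the same endpoint.

Conversely, fix $k\ge0$ and take the path on $0,1,\dots,k+3$ with $\mathsf W_{l,l+1}=\beta^l$. If node $0$ is rooted at $k+1$, so is node $1$. A root matrix thus satisfies $\mathsf U_{0,k+1}\le\mathsf U_{1,k+1}$. As $\beta\to\infty$, the walk converges to the one that moves to the right and then oscillates between $k+2$ and $k+3$. By dominated convergence, the inequality becomes $p_{k+1}\le p_k$. ∎

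Even for geometric $p$, this coupling has a property that Wilson's algorithm does not provide: each walk stays in its own patch, loops included.

**Laplacian filters.** The time-averaged heat kernel has frequency response
$$f_t(\lambda)=\frac1t\int_0^te^{-s\lambda}\,ds=\frac{1-e^{-t\lambda}}{t\lambda},$$
with $f_t(\lambda)=1$ when $t\lambda=0$. A smooth function $g$ on $(0,\infty)$ is *completely monotone* if $(-1)^kg^{(k)}\ge0$ for all $k\ge0$. We use two classical results:

- a function is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$ (Bernstein's theorem, see [10]);
- a continuous function on an open interval whose divided differences of order $k\ge2$ are all nonnegative has $k-2$ continuous derivatives [11].

The necessity argument below follows the divided-difference approach to matrix functions of Micchelli and Willoughby [12].

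**Proposition 3.** *For a continuous $f:[0,\infty)\to\mathbb R$, the following are equivalent:*

*(a) $f(\mathsf L)$ is a root matrix on every graph;*

*(b) $f(\mathsf L)$ is a root matrix on every weighted path;*

*(c) $f(0)=1$, and $h(\lambda)=\lambda f(\lambda)$ has a completely monotone derivative;*

*(d) $f=\int f_t\,\sigma(dt)$ for a probability measure $\sigma$ on $[0,\infty)$.*

*Proof.* (a)⇒(b) is immediate.

(c)⇒(d). Write $h'(\lambda)=\int e^{-t\lambda}\sigma(dt)$, integrate from $0$ to $\lambda$, and divide by $\lambda$. As $\lambda\to0$, monotone convergence shows that $\sigma$ has mass $f(0)=1$.

(d)⇒(a). Root matrices are stable under mixtures and $f_0(\mathsf L)=\mathsf I$, so it suffices to treat $f_t$ with $t>0$. Add self-loops to make all degrees equal to some $\Delta$. Then $\mathsf L=\Delta(\mathsf I-\mathsf P)$, and $f_t(\mathsf L)=\sum_kp_k\mathsf P^k$ with
$$p_k=\frac1t\int_0^te^{-\Delta s}\frac{(\Delta s)^k}{k!}\,ds=\frac{\mathbb P(\mathrm{Poisson}(\Delta t)>k)}{\Delta t}.$$
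This law is nonincreasing, so Proposition 2 applies.

(b)⇒(c). On a single edge of weight $\lambda/2$, the matrix $f(\mathsf L)$ has diagonal entries $(f(0)+f(\lambda))/2$ and off-diagonal entries $(f(0)-f(\lambda))/2$. A root matrix is stochastic and satisfies $\mathsf U_{ij}\le\mathsf U_{jj}$. Hence $f(0)=1$ and $0\le f\le1$.

Fix $k\ge2$, distinct numbers $\alpha_0,\dots,\alpha_k>0$, and an integer $\beta\ge2$. Consider a path made of consecutive blocks $I_0,\dots,I_{k+1}$ with $|I_l|=\beta^l$. Edges inside the blocks have weight $\omega$, and the edge between $I_l$ and $I_{l+1}$ has weight $\alpha_l\beta^l$. Write $\mathsf L=\omega\mathsf L'+\mathsf L''$ accordingly. Let $\Pi$ be the orthogonal projector on $\ker\mathsf L'$, the space of block-constant signals. In the basis of block indicators, $\Pi\mathsf L''\Pi$ acts on this space as the tridiagonal matrix $\mathsf A_\beta$ with zero row sums and
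$$(\mathsf A_\beta)_{l,l+1}=-\alpha_l,\qquad(\mathsf A_\beta)_{l+1,l}=-\alpha_l/\beta.$$

As $\omega\to\infty$, block inversion gives $(\mathsf I+\mathsf L)^{-1}\to(\mathsf I+\Pi\mathsf L''\Pi)^{-1}\Pi$. The $k+2$ smallest eigenvalues of $\mathsf L$ and their eigenspaces thus converge to those of $\mathsf A_\beta$, and the other eigenvectors become orthogonal to the range of $\Pi$. Since $f$ is continuous and bounded,
$$\frac1{|I_l|}\sum_{i\in I_l}\sum_{j\in I_k}f(\mathsf L)_{ij}\longrightarrow f(\mathsf A_\beta)_{lk}.$$
If a node of $I_0$ is rooted in $I_k$, so is every node of $I_1$. Hence $f(\mathsf A_\beta)_{0k}\le f(\mathsf A_\beta)_{1k}$. As $h(\mathsf A_\beta)=\mathsf A_\beta f(\mathsf A_\beta)$, this reads
$$h(\mathsf A_\beta)_{0k}=\alpha_0\big(f(\mathsf A_\beta)_{0k}-f(\mathsf A_\beta)_{1k}\big)\le0.$$

As $\beta\to\infty$, $\mathsf A_\beta$ tends to an upper bidiagonal matrix $\mathsf A$ with simple eigenvalues $\alpha_0,\dots,\alpha_k,0$, so $h(\mathsf A_\beta)\to h(\mathsf A)$. In terms of divided differences,
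$$h(\mathsf A)_{0k}=(-1)^k\alpha_0\cdots\alpha_{k-1}\;h[\alpha_0,\dots,\alpha_k].$$
This formula holds for monomials by expanding the matrix power, and extends to $h$ by interpolation.

Thus $(-1)^{k-1}h[\alpha_0,\dots,\alpha_k]\ge0$ for all $k\ge2$ and all distinct positive $\alpha_l$. It follows that $h$ is smooth on $(0,\infty)$, with $(-1)^{k-1}h^{(k)}\ge0$ for $k\ge2$. Being concave and nonnegative on $(0,\infty)$, $h$ is also nondecreasing. So $h'$ is completely monotone. ∎

**Variance.** For all these filters, the estimator (1) has the error formula found in [1] for $\mathsf K$. Indeed, $\mathsf U=f(\mathsf L)$ is symmetric and stochastic, so
$$\mathbb E\,\|\tilde{\mathbf x}-\mathsf U\mathbf y\|^2=\sum_{i,j}\mathsf U_{ij}y_j^2-\|\mathsf U\mathbf y\|^2=\mathbf y^t(\mathsf I-\mathsf U^2)\mathbf y.$$
The mean number of roots, that is, of signal values read, is $\mathrm{Tr}\,\mathsf U$.

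**Generalisation.** The matrix $\mathsf U$ need not be a function of $\mathsf L$ or $\mathsf P$. It is enough that its $j$-th column be subharmonic away from $j$, for every $j$. The proof builds a stopping rule from prescribed mean numbers of visits, as in the work of Lovász and Winkler [13].

**Proposition 4.** *Every stochastic matrix $\mathsf U$ with $(\mathsf{LU})_{ij}\le0$ for all $i\ne j$ is a root matrix.*

*Proof.* The columns of $\mathsf{LU}$ sum to zero, so $c_j:=(\mathsf{LU})_{jj}\ge0$. Replacing $\mathsf U$ by $(1-\epsilon)\mathsf U+\epsilon\mathsf I$ and letting $\epsilon\to0$ at the end, we may assume that all $c_j$ are positive.

Fix $j$ and define the row vector $g$ by $g(i)=d_i\mathsf U_{ij}$. Then $g(i)-(g\mathsf P)(i)=(\mathsf{LU})_{ij}$. Set $s(j)=1$, and $s(i)=g(i)/(g\mathsf P)(i)\in[0,1]$ for $i\ne j$, with the convention $0/0=0$. With $\boldsymbol\delta_j$ the indicator vector of $j$,
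$$g=c_j\boldsymbol\delta_j^t+g\,\mathsf P\,\mathrm{diag}(s).$$
Since $c_j>0$, some $(\mathsf{LU})_{ij}$ is negative, and so some $s(i)<1$. As $\mathsf P$ is irreducible, $\mathsf P\,\mathrm{diag}(s)$ has spectral radius less than 1. Therefore
$$g=c_j\boldsymbol\delta_j^t\sum_{k\ge0}(\mathsf P\,\mathrm{diag}(s))^k.$$
Let the walk started at $j$ survive each arrival at $i$ with probability $s(i)$. The last identity says that the sequences from $j$ to $i$ have total $\pi$-weight $d_i\mathsf U_{ij}$. Summing over $j$ gives (6), and (8) concludes. ∎

This covers $\mathsf U=(\mathsf Q+\mathsf L)^{-1}\mathsf Q$, for which $\mathsf{LU}=\mathsf Q(\mathsf I-\mathsf U)$.

**Implementation.** For the filters of Propositions 2 and 3, the sampler never computes $\mathsf U$. The UST comes from Wilson's algorithm, and by (11) the first stack is a reversed walk from $o$. Two shortcuts leave the law of the output unchanged:

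- if the top $z$ is neither in $C$ nor adjacent to $C$, the only non-idle outcome is a pop, so $z$ is popped without simulation;
- if the stack is empty, trials with $a\notin C$ are idle, so $a$ is drawn within $C$.

Let $H=\sum_zd_zR(z,o)$. This is the mean number of steps of Wilson's algorithm rooted at $o$ [4].

**Proposition 5.** *Let $p$ be nonincreasing, with finite mean $\bar k$. The expected number of random walk steps used to sample the forest of Proposition 2 is at most*
$$(3+\bar k)H+(1+\bar k)\,d_{\max}\sum_{\{i,j\}\in\mathcal E}R(i,j)+\bar k.$$

*Proof.* The initialisation costs $H+\bar k$ steps. The stacks with $k+1$ entries and top $z$ have total weight $p_kd_z$. A trial from one of them costs $\sum_{l\ge k}p_l/p_k$ steps on average. By (10), the trials with tree $\tau$ and top $z$ therefore cost at most $\mu(\tau)d_z(1+\bar k)$ in total.

By (5), the sum of $\mu(\tau)d_z$ over the pairs with $z\in C$ is $H$. Over the pairs with $z\notin C$ adjacent to $C$, it is at most $d_{\max}\sum_{\{i,j\}\in\mathcal E}R(i,j)$.

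Finally, a walk from the empty stack has mean length $1/p_0$. These trials cost at most $\sum_\tau\mu(\tau)\sum_{j\in C}c_j/p_0=H$. ∎

On unweighted graphs, the edge resistances sum to $n-1$ by Foster's theorem [8]. The bound is then $\mathcal O((1+\bar k)\,n\log n)$ on square grids, where $R=\mathcal O(\log n)$. It is $\mathcal O((1+\bar k)\,n)$ on cubic grids and on bounded-degree expanders, where $R=\mathcal O(1)$. These bounds count walk steps only, and we make no claim of a speed-up over direct filtering.

## 4. Illustrations

**Illustration on filters with finite support.** Take $p$ uniform on $\{0,\dots,m\}$. By Proposition 2, every graph has a random spanning forest with root matrix
$$\tfrac1{m+1}(\mathsf I+\mathsf P+\dots+\mathsf P^m).$$
By Proposition 1(b), its breadth-first trees all have depth at most $m$. For $m=1$ and no self-loops, this is a random partition into stars. Each node $i$ is a centre with probability exactly $1/2$, and is a leaf of its neighbour $j$ with probability exactly $\mathsf P_{ij}/2$. In contrast, all entries of $\mathsf K$ are positive, so a Kirchhoff forest can root a node at any distance.

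**Illustration on spectral filters.** Write $\kappa=q/(q+\lambda)$. For the Tikhonov filter, $h'=\kappa^2$. For a mixture of Tikhonov filters, $h'$ thus decays no faster than $\lambda^{-2}$. For $f_t$ one has $h'=e^{-t\lambda}$, so the class of Proposition 3 is strictly larger than these mixtures.

For $\theta\mathsf K+(1-\theta)\mathsf K^2$ with $\theta\in[0,1]$, one finds
$$h'=(2\theta-1)\kappa^2+2(1-\theta)\kappa^3.$$
This is completely monotone if $\theta\ge1/2$, and negative for large $\lambda$ otherwise. A single forest therefore realises $(\mathsf K+\mathsf K^2)/2$ on every graph, but on some graphs no forest realises $\mathsf K^2$. The heat kernel $e^{-t\mathsf L}$ also fails for every $t>0$, since $\lambda e^{-t\lambda}$ is not monotone.

**Two limits of the construction.** The second estimator of [1] averages $\mathbf y$ over each tree. It does not extend to all the new filters. On the unweighted 5-cycle, suppose that $(\mathsf I+\mathsf P)/2$ were the mean of the averaging operator of a random partition. Its entries vanish at distance two, so blocks would have at most two nodes, and there would be at least three blocks. But the mean number of blocks is the trace, $5/2$.

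Reversibility is also needed, although Wilson's algorithm does without it. On the directed 3-cycle, a forest with root matrix $(\mathsf I+\mathsf P)/2$ would have trees of at most two nodes, hence at least two roots. But the trace is $3/2$.

## 5. Conclusion

The root estimator of [1] extends well beyond Tikhonov smoothing. Among random walk filters and continuous Laplacian filters, the only obstructions on undirected graphs are those already visible on weighted paths, and one sampler realises every remaining filter. For directed graphs, the admissible laws $p$ include the mixtures of geometric laws and exclude some nonincreasing ones. We leave their exact description open.
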